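# Margin Collapse in the Implicit Bias of Deep Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of a near-homogeneous network is described by a margin maximization problem in parameter space (Cai et al., 2025). Such a network has one homogeneity order in its parameters and another in its input. We ask what the input order does to the learned classifier. For residual networks with $L$ squared-ReLU, bilinear or SwiGLU blocks this order is $2^L$, and we show that maximizing the margin in parameter space can destroy the margin in input space.

First, for squared and bilinear blocks on positively correlated, linearly separable data, we identify the large-depth limit of the max-margin classifier. Under an explicit condition, its decision boundary passes within $\exp(-\Theta(2^L))$ of a training point. Second, we prove margin collapse for SwiGLU blocks. When each block has a single gate, collapse occurs along *every* strongly separating gradient flow trajectory. Finally, we give a distribution that is linearly separable with margin $1/10$ on which every max-margin network of depth at least $3\log_2 n+O(1)$ has test error close to one.

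## 1 Introduction

Margin maximization is a standard explanation of why gradient methods find good classifiers. For linear models and deep linear networks, the learned predictor is the support vector machine (SVM), which keeps the decision boundary as far as possible from the data (Soudry et al., 2018; Ji and Telgarsky, 2019). For nonlinear networks, the margin being maximized is normalized by the parameters, and its geometric meaning is less clear.

Cai et al. (2025) extended this theory to networks with biases, skip connections and non-homogeneous activations. They assign each block a pair of orders $(M,N)$, for its parameters and its input. The input order $N$ is used there to compute the parameter order of a composition, and it does not appear in the implicit bias theorems. Yet it separates their examples sharply: $N=1$ for a ReLU residual network of any depth, while $N=2^L$ for $L$ SwiGLU or squared-ReLU blocks.

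*Does the max-margin bias still produce a large-margin classifier when the input order is large?*

**Contributions.** We show that it does not, even on linearly separable data.

1. For squared and bilinear blocks, all KKT points within a factor $2^{L/4}$ of the optimal margin converge, as classifiers, to one explicit halfspace. Only the support vectors of the *unlabeled* inputs are rewarded for their distance from its boundary. If any other example constrains the halfspace, the input margin is doubly exponentially small in depth (Theorem 3.1).
2. The input margin also vanishes for max-margin SwiGLU networks on clustered data (Theorem 4.1). With one gate per block, and on an open set of datasets, it is exponentially small at every KKT point (Theorem 4.2).
3. Depth logarithmic in the sample size suffices for max-margin networks to misclassify almost all of a distribution that the SVM learns with a dimension-free number of samples (Theorem 5.1).

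All results hold at every width $m\ge2$. Section 6 transfers them to gradient flow.

**Notation.** We write $\sigma(t)=\max(t,0)$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. The area of the parallelogram spanned by $a,b$ is $\|a\wedge b\|$. Throughout, $N=2^L$.

### 1.1 Related Works

**Implicit bias.** Lyu and Li (2020) and Ji and Telgarsky (2020) proved KKT and directional convergence for homogeneous networks. Nacson et al. (2019) and Cai et al. (2025) treat non-homogeneous ones. Our limit problem is closest in form to that of Katzhendler et al. (2026). In their sequence models, examples whose outputs have higher degree in the parameters impose only sign constraints. Here all examples have the same degree, and the sign constraints come from the geometry of the inputs.

**Large depth.** Jacot (2023) studies minimum-norm networks of large depth with activations of order one. Kumar and Haupt (2024) describe rank-one KKT points for power activations in the small-initialization phase. Our proof of Theorem 4.2 borrows the layer-alignment argument of Ji and Telgarsky (2019).

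**Robustness.** Vardi et al. (2022) and Frei et al. (2023) show that KKT points of two-layer ReLU networks can be less robust than optimal, by factors polynomial in the number of samples or clusters. The collapse studied here already occurs for three fixed points in the plane.

## 2 Preliminaries

**Networks.** For $x\in\mathbb R^d$ and hidden states in $\mathbb R^m$, let
$$h_0=Ux,\qquad h_l=h_{l-1}+\mathrm{block}_l(h_{l-1})\quad(1\le l\le L),\qquad f(\theta;x)=\langle v,h_L\rangle .$$
The width $m\ge 2$ may vary with $L$. All blocks have the same type, and each has its own parameters. Below, $\phi$ is ReLU, softplus, GELU or SiLU.

| Type | Block | Homogenization $B(z)$ |
|---|---|---|
| Squared | $\phi(Wh+b)^2$ | $\sigma(Wz)^2$ |
| Bilinear | $(Wh+b)\odot(W'h+b')$ | $Wz\odot W'z$ |
| Gated (e.g. SwiGLU) | $\phi(Wh+b)\odot(W'h+b')$ | $\sigma(Wz)\odot W'z$ |
| Single-gate | $\phi(\langle a,h\rangle+b)\,(Wh+b')$ | $\sigma(\langle a,z\rangle)\,Wz$ |

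We call the first two types *smooth*. By the composition rules of Cai et al. (2025), $f$ is near-homogeneous of order $M=3N-1$ in $\theta$ and $N$ in $x$. Its homogenization is
$$f_H(\theta;x)=\lim_{r\to\infty}r^{-M}f(r\theta;x)=\langle v,B_L\circ\cdots\circ B_1(Ux)\rangle .$$

**Two margins.** Given data $(x_i,y_i)_{i=1}^n$ with $y_i=\pm1$, the margin maximization problem is
$$\min\|\theta\|^2\quad\text{s.t.}\quad y_if_H(\theta;x_i)\ge1\ \text{ for all } i.\tag{P}$$
Its solutions maximize $\gamma(\theta)=\min_iy_if_H(\theta;x_i)/\|\theta\|^M$, whose maximum we denote by $\gamma_L^*$. The *input margin* is
$$\delta(\theta)=\min_i\operatorname{dist}\big(x_i,\{x:y_if_H(\theta;x)\le0\}\big).$$

**Gradient flow.** Let $\theta_t$ follow the gradient flow of $\mathcal L(\theta)=\frac1n\sum_ie^{-y_if(\theta;x_i)}$.

**Theorem 2.1** (Cai et al., 2025). *There is a polynomial $p_a$ of degree less than $M$ such that $|f-f_H|\le p_a(\|\theta\|)$ on the training inputs and the following holds. Put*
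$$\tilde\gamma(\theta)=\frac{\log(1/(n\mathcal L(\theta)))-p_a(\|\theta\|)}{\|\theta\|^M}.$$
*If $\tilde\gamma(\theta_s)>0$ at some time $s$ (strong separability), then $\tilde\gamma(\theta_t)$ increases for $t\ge s$, $\|\theta_t\|\to\infty$, and $\theta_t/\|\theta_t\|$ converges.*

**Rim points.** Suppose $0\notin\operatorname{conv}\{x_i\}$. Write the minimum-norm point of this hull as $gc$, with $g>0$ and $\|c\|=1$. Then $\langle c,x_i\rangle\ge g$ for all $i$. Set
$$I=\{i:\langle c,x_i\rangle=g\},\qquad P=\mathrm{Id}-cc^\top,\qquad \xi_i=x_i/\langle c,x_i\rangle .$$
We call the points indexed by $I$ *rim points*, and the others *interior points*. For unit inputs, the rim points lie on the boundary of the smallest spherical cap containing the data. They are the support vectors of the one-class SVM (Schölkopf et al., 2001), and they do not depend on the labels.

## 3 Margin Collapse for Smooth Blocks

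**Assumption 1** (Dataset conditions).

- (a) Both labels occur, and some $w^\circ$ satisfies $y_i\langle w^\circ,x_i\rangle>0$ for all $i$.
- (b) $\langle x_i,x_j\rangle>0$ for all $i,j$.
- (c) The rim points are linearly independent, and $gc=\sum_{i\in I}\alpha_ix_i$ with every $\alpha_i>0$.

Note that $\sum_{i\in I}\alpha_i=1$. Condition (b) holds for inputs with positive entries. Given (b), condition (c) holds for almost every dataset.

The limit classifier solves
$$\max_w\ \sum_{i\in I}\alpha_i\log\big(y_i\langle w,x_i\rangle\big)-\tfrac12\|Pw\|^2\quad\text{s.t.}\quad y_i\langle w,x_i\rangle\ge0\ \text{ for all } i.\tag{Q}$$
The objective is strictly concave. Since both labels occur, $|\langle w,c\rangle|\le C\|Pw\|$ on the feasible cone. Hence (Q) has a unique solution $w_*$. It satisfies $\|Pw_*\|=1$, and among feasible points it is characterized by the existence of $\mu_i\ge0$ with
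$$Pw_*=\sum_i\mu_iy_ix_i,\qquad \mu_iy_i\langle w_*,x_i\rangle=\begin{cases}\alpha_i,&i\in I,\\0,&i\notin I.\end{cases}\tag{1}$$

Call the dataset *binding* if deleting the interior constraints increases the supremum of (Q). In that case, every solution of (1) has $\mu_i>0$ for some $i\notin I$.

**Theorem 3.1** (Limit classifier and margin collapse). *Suppose Assumption 1 holds and the blocks are smooth. For each large $L$, let $\theta_L$ be a KKT point of (P) with $\gamma(\theta_L)\ge2^{-L/4}\gamma_L^*$.*

- *If $\langle c,x\rangle>0$ and $\langle w_*,x\rangle\ne0$, then $\operatorname{sign}f_H(\theta_L;x)=\operatorname{sign}\langle w_*,x\rangle$ for all large $L$.*
- *If the dataset is binding, there are $\kappa,C>0$ depending only on the data such that, for all large $L$,*
$$\exp(-C2^L)\le\delta(\theta_L)\le\exp(-\kappa2^L).$$

Thus the limit classifier either ignores all interior points or puts one of them on its decision boundary. Two examples show that binding datasets are common.

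- If all rim points have the same label, the dataset is binding: without the interior constraints, (Q) is unbounded along $\pm c$.
- For unit inputs in the plane, the rim points are the two ends of the arc spanned by the data. The threshold of $w_*$ is the point of the gap between the classes that is nearest to the midpoint of the arc. The dataset is binding exactly when that midpoint lies outside the closed gap.

Doubly exponential collapse cannot occur at the solutions of (P) for ReLU blocks $B(z)=\sigma(Wz)$. With unit-norm layers, such a network is $1$-Lipschitz and can compute $2^{-(L+1)/2}\langle w,x\rangle$ for any unit $w$. Its max-margin solutions therefore retain at least $2^{-(L+1)/2}$ times the SVM margin.

## 4 Margin Collapse for Gated Blocks

The kinks of a gated block survive homogenization, so the smoothness behind Theorem 3.1 is unavailable. We replace it with a sharp Lipschitz bound.

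**Theorem 4.1** (SwiGLU networks). *Suppose Assumption 1 holds, the dataset is binding, and the differences $\xi_i-\xi_j$ with $y_i=1$, $y_j=-1$ have pairwise positive inner products. For gated blocks, any solutions $\theta_L$ of (P) satisfy $\delta(\theta_L)\to0$.*

The extra condition is automatic for $d=2$. In any dimension, it holds if the two classes of $\xi_i$ lie in balls whose radii sum to less than $1/\sqrt2$ times the distance between their centers.

For single-gate blocks we need no optimality hypothesis.

**Theorem 4.2** (Collapse at every KKT point). *Suppose $0\notin\operatorname{conv}\{x_i\}$, both labels occur, and all rim points have the same label. There is a constant $C$, depending only on the data, such that every KKT point of (P) with single-gate blocks satisfies $\delta(\theta)\le C\,2^{-L/6}$.*

For example, give $(\cos s,\pm\sin s,0)$ the label $+1$ and $(\cos t,0,\sin t)$ the label $-1$, where $0<t<s<\pi/4$. This dataset and its small perturbations are linearly separable and satisfy the hypotheses.

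## 5 Failure of Generalization

**Theorem 5.1** (Test error close to one). *Let $0<\eta<1$, $n\ge(4/\eta)\log(3/\eta)$ and $d\ge2+2n/\eta$. There is a distribution of labeled unit vectors in $\mathbb R^d$, linearly separable with margin $1/10$, for which the following holds with probability at least $1-\eta$ over $n$ samples. For squared, bilinear or gated blocks, every width $m\geq 2$, and every depth*
$$L\ge3\log_2n+C,$$
*every solution of (P) has test error at least $1-\eta$. Here $C$ is an absolute constant.*

On the same distribution, the classical leave-one-out bound gives the SVM expected error at most $100/(n+1)$.

## 6 Implicit Bias of Gradient Flow

**Corollary 6.1.** *Fix the network, a dataset with $\gamma_L^*>0$, and $0<\lambda<1$. The set $\{\tilde\gamma>\lambda\gamma_L^*\}$ is open and nonempty. Every trajectory that enters it converges in direction to some $\theta_*$ with $\gamma(\theta_*)\ge\lambda\gamma_L^*$, and*
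$$f(\theta_t;x)/\|\theta_t\|^M\to f_H(\theta_*;x)\quad\text{for every }x.$$
*For smooth and single-gate blocks, a positive multiple of $\theta_*$ is a KKT point of (P).*

Consequently, Theorem 4.2 applies to every trajectory that reaches strong separability. Theorem 3.1 applies with $\lambda=2^{-L/4}$.

The proofs of Theorems 4.1 and 5.1 exhibit points at which every solution of (P) has strictly the wrong sign. By compactness, these signs persist on $\{\gamma\ge\lambda\gamma_L^*\}$ for $\lambda$ close to one. They are therefore produced by gradient flow on the original network from an open set of initializations.

## 7 Conclusion

A large input order changes what margin maximization selects. It rewards distance from the boundary only at points chosen without reference to the labels, and this can destroy both robustness and generalization.

Only Theorem 4.2 covers all strongly separating trajectories. For the other blocks, we do not show that random initialization reaches the near-optimal KKT points. Our depth thresholds are large and unoptimized, and normalization layers are not covered.

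## References

- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
- S. Frei, G. Vardi, P. L. Bartlett, N. Srebro. The double-edged sword of implicit bias. NeurIPS, 2023.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
- Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- G. Katzhendler, G. Yehudai, G. Vardi. Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237, 2026.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
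- M. S. Nacson, S. Gunasekar, J. D. Lee, N. Srebro, D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. ICML, 2019.
- B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, R. Williamson. Estimating the support of a high-dimensional distribution. Neural Computation, 2001.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS, 2022.

## A Proof Overview

**Mechanism.** We show that a near-optimal network is proportional to $\langle c_L,x\rangle^Np(x)$, where $c_L\approx c$ and $p$ is bounded. At an interior point, the first factor exceeds its rim value by $e^{\Theta(N)}$. An interior support vector must therefore have $|p|\le e^{-\Theta(N)}$. The main work, in Appendix B, is to control the shape of $p$. Theorem 4.2 has a separate proof, based on a trace identity.

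**Normalization.** The function $f_H$ is homogeneous of some degree $M_\Theta$ in each factor $\Theta\in\{U,W_l,W_l',a_l,v\}$. In Appendices A to E, $f(x)$ denotes $f_H$ with every factor divided by its Frobenius norm. Put $\bar\gamma=\min_iy_if(x_i)$, with maximum $\bar\gamma_L^*$.

For a separating network, AM–GM gives $\gamma(\theta)\le\bar\gamma\prod_\Theta(M_\Theta/M)^{M_\Theta/2}$, with equality for suitable factor norms and zero biases. Hence $\gamma(\theta)\ge\lambda\gamma_L^*$ implies $\bar\gamma\ge\lambda\bar\gamma_L^*$.

**Stationarity.** Consider a KKT point at which $f_H$ is continuously differentiable. Let $q_i$ be the multipliers, normalized to sum to one. They vanish unless $y_if(x_i)=\bar\gamma$. By Euler's identity, the normalized factors satisfy
$$M_\Theta\Theta=\sum_iq_i\nabla_\Theta\log|f(x_i)|.\tag{2}$$
Taking $\Theta=U$ and multiplying by $U^\top$ gives
$$\sum_iq_i\frac{\nabla f(x_i)}{f(x_i)}x_i^\top=NU^\top U.\tag{3}$$
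Adopt the convention $W'=W$ for squared blocks. For smooth blocks, $f$ is invariant under $(U,W_1,W_1')\mapsto(AU,W_1A^{-1},W_1'A^{-1})$. Differentiating at $A=\mathrm{Id}$ and using (2) gives
$$UU^\top=\tfrac12\big(W_1^\top W_1+W_1'^\top W_1'\big).\tag{4}$$

## B Structure of Near-Optimal Networks

In this appendix, blocks are squared, bilinear or gated. No implied constant depends on the width.

A block is *admissible* if $\|W\|_F,\|W'\|_F\le1$. Its $j$-th neuron has rows $\omega_j,\omega_j'$ and mass $\rho_j=\|\omega_j\|\|\omega_j'\|$, so $\sum_j\rho_j\le1$. A *stack* of depth $k$ is a function $\langle v,B_k\circ\cdots\circ B_1(\cdot)\rangle$ with admissible blocks and $\|v\|\le1$.

Erasing $\sigma$ gives *polynomial* blocks and stacks of the same type, which we also count as smooth. Any segment splits into finitely many pieces on which a stack agrees with the polynomial stack obtained by deleting its inactive neurons. For squared blocks, the gradients agree too. We call this *freezing*.

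A polynomial neuron has value, gradient and Hessian bounded by $\rho_j\|z\|^2$, $2\rho_j\|z\|$ and $2\rho_j$. By the chain rule, the corresponding bounds for a polynomial stack of order $K=2^k$ are
$$\|z\|^K,\qquad K\|z\|^{K-1},\qquad K(K-1)\|z\|^{K-2}.\tag{5}$$

### B.1 The Steepest Zero Crossing

For a polynomial block, write $s=B(z)$ and $\dot s=DB(z)\dot z$. Let $\dot s_\perp$ be the component of $\dot s$ orthogonal to $s$. For $K\ge2$, define
$$J_K(z,\dot z)=\|s\|^{K-2}\|s\wedge\dot s\|=\|s\|^{K-1}\|\dot s_\perp\|.$$
Let $d_K$ be its maximum over admissible polynomial blocks and unit vectors $z,\dot z$. Adding a multiple of $z$ to $\dot z$ does not change $J_K$, so maximizers have $\dot z\perp z$.

Take $z=e_1$, $\dot z=e_2$, and $W=W'$ with two nonzero rows $\sqrt{1-1/K}\,e_1$ and $(e_1+e_2)/\sqrt{2K}$. This example, together with $J_K\le2\|s\|^{K-1}$, shows that
$$d_K\ge\frac1{3K},\qquad \|s\|\ge\bar\tau_K:=(6K)^{-1/(K-1)}\ge\frac1{12}\quad\text{at every maximizer}.\tag{6}$$

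Let $D_1$ be the largest gradient norm of a depth-one polynomial stack at a zero on the unit sphere. For squares, the stack $z_1z_2/\sqrt2$ gives $D_1\ge2^{-1/2}$. For bilinear blocks, $|\dot s_j|\le\rho_j$ whenever $z,\dot z$ are orthonormal, so $D_1=1$, attained by $z_1z_2$ at $e_1$.

Put $D_{k+1}=d_{2^k}D_k$. By (6), $D_k\ge2^{-k^2}$.

Some polynomial stack of depth $k$ has a unit zero with gradient norm $D_k$; we call it *extremal*. To construct one inductively, start with a maximizer for $d_{2^k}$. Map the directions of $s$ and $\dot s_\perp$ orthogonally to the zero and the gradient direction of an extremal stack of depth $k$, and compose. The orthogonal map is absorbed into the next weights.

**Lemma B.1** (A Bernstein-type inequality). *There are numbers $\beta_k=O(k2^k)$ such that every polynomial stack $\Phi$ of depth $k$ satisfies, on the unit sphere,*
$$\|\nabla\Phi\|\le D_k+\beta_k|\Phi|,\qquad\|\nabla^2\Phi\|\le\beta_k\big(D_k+\beta_k|\Phi|\big).$$

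*Proof.* For $k=1$ take $\beta_1=16$. The Hessian bound follows from (5). For bilinear blocks, the tangential gradient is at most $1$ and the radial derivative is $2\Phi$.

For squares with $\|s\|\le1/8$, we have $\|\dot s\|\le2\|s\|^{1/2}\le D_1$. If instead $\|s\|>1/8$, projecting $v$ orthogonally to $s$ makes the stack vanish at $z$ and changes its gradient by at most $2|\Phi|/\|s\|$. This proves the base case.

Now let $\Phi=\Psi\circ B$, with $\Psi$ of depth $k$. Put $K=2^k$, $\beta=\beta_k$ and $\tau=\|s\|$. Define $\tau_k\in(0,1)$ and $\beta_{k+1}$ by
$$2K\tau_k^{K-1}=2^{-(k+1)^2},\qquad\beta_{k+1}=(2\beta+10K)/\tau_k.$$
Since $\prod_k\tau_k>0$, we have $\beta_k=O(k2^k)$.

If $\tau\le\tau_k$, then (5) gives
$$\|\nabla\Phi\|\le2K\tau_k^{K-1}\le D_{k+1},\qquad \|\nabla^2\Phi\|\le4K^2\tau_k^{K-2}\le\beta_{k+1}D_{k+1}.$$

If $\tau>\tau_k$, set
$$X=D_k+\beta|\Phi|/\tau^K,\qquad Y=D_{k+1}+2\beta|\Phi|/\tau.$$
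At $s/\tau$, the gradient and Hessian of $\Psi$ are bounded by $X$ and $\beta X$. For unit $\dot z$ we have $\|\dot s\|\le2$. The definition of $d_K$ and (6) give
$$\tau^{K-1}\|\dot s_\perp\|X\le Y,\qquad2\tau^{K-1}X\le6KY.$$
Split $\dot s$ into radial and orthogonal parts, and use Euler's identity on the radial part:
$$|\partial_{\dot z}\Phi|\le\frac{2K}\tau|\Phi|+Y,$$
$$|\partial_{\dot z}^2\Phi|\le\frac{4K^2}{\tau^2}|\Phi|+(4K+2\beta)\tau^{K-2}\|\dot s_\perp\|X+2\tau^{K-1}X\le\frac{4K^2}{\tau^2}|\Phi|+\beta_{k+1}Y.$$
Both claims follow from the definition of $\beta_{k+1}$. ∎

### B.2 The First Block

From now on $L$ is large, and
$$K=N/2,\qquad\epsilon=2L^2/N,\qquad r=N^{-2/5}.$$
Call a neuron of an admissible block *dominant* at a unit vector $z_0$ if its output there has absolute value at least $1-2\epsilon$. Since $\|B(z_0)\|^2\le\max_j|B(z_0)_j|$, such a neuron exists whenever $\|B(z_0)\|\ge1-\epsilon$.

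Let $\hat\omega,\hat\omega'$ be unit vectors along its two rows, signed to correlate positively with $z_0$. Both correlations, and both row norms, are at least $1-2\epsilon$. Define
$$u=\frac{\hat\omega+\hat\omega'}{\|\hat\omega+\hat\omega'\|},\qquad\mathcal D=\{\zeta\perp u:\|\zeta\|\le r\}.$$
Then $\|u-z_0\|\le2\sqrt\epsilon$.

**Lemma B.2.** *Let $B$ have a dominant neuron. If $B$ is polynomial, then for $\zeta\in\mathcal D$ and unit $\dot z\perp u$,*
$$\|B(u+\zeta)-B(u)\|=O(\epsilon r),\qquad J_K(u+\zeta,\dot z)=J_K(u,\dot z)+O(L^2r)\,d_K.\tag{7}$$
*In general, let $\Psi$ be a stack of depth $L-1$ such that $G(\zeta)=\Psi(B(u+\zeta))$ has a zero in $\mathcal D$. Then $G$ is $(1+N^{-1/3})D_L$-Lipschitz on $\mathcal D$. For smooth blocks, $\nabla G$ varies by at most $N^{-1/3}D_L$ on $\mathcal D$.*

*Proof.* The dominant neuron is active throughout $u+\mathcal D$. There it equals a factor of modulus $1-O(\epsilon)$ times
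$$\tfrac14\|\hat\omega+\hat\omega'\|^2-\tfrac14\langle\hat\omega-\hat\omega',\zeta\rangle^2,$$
and $\|\hat\omega-\hat\omega'\|^2=O(\epsilon)$. The other neurons have total mass at most $2\epsilon$.

Thus, for every freezing that occurs on the disc, the first two $\zeta$-derivatives of $s=B(u+\zeta)$ are $O(\epsilon)$. It follows that $\|s\|\ge1/2$, that $\|s\|^K$ varies by a factor $1+O(K\epsilon r)$, and that $s\wedge\dot s$ varies by $O(\epsilon r)$. With (6), this proves (7), also for each freezing.

Let $\beta=\beta_{L-1}$, so that $K\le\beta=O(LN)$. Lemma B.1 and homogeneity give, on each frozen piece,
$$\|\nabla\Psi(s)\|\le\|s\|^{K-1}D_{L-1}+2\beta|G|,\qquad\|\nabla^2\Psi(s)\|\le4\beta\big(D_{L-1}+\beta|G|\big).$$
Integrating from the zero of $G$ yields $\max|G|\le Cr\epsilon(D_{L-1}+\beta\max|G|)$. Since $r\epsilon\beta=O(L^3r)\to0$, we obtain
$$\beta\max|G|=O(L^3r)D_{L-1}.$$
Also $\epsilon D_{L-1}\le3L^2D_L$, by (6). Splitting $\dot s$ as before and using (7),
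$$|\partial_{\dot z}G|\le J_K(u+\zeta,\dot z)D_{L-1}+O(\epsilon\beta|G|)\le\big(1+O(L^5r)\big)D_L,$$
$$\|\nabla^2G\|=O(\epsilon^2\beta+\epsilon)D_{L-1}=O(L^5)D_L.$$
Integrate over the frozen pieces of a segment, using continuity of $\nabla G$ in the smooth case. Finally, $L^5r=o(N^{-1/3})$. ∎

### B.3 Upper and Lower Bounds

Suppose Assumption 1 holds. Fix $R>\max_i\|\xi_i\|$, and define
$$\mathcal X=\{\xi:\langle c,\xi\rangle=1,\ \|\xi\|\le R\},\qquad S=\frac{D_L}{\sqrt{eN}},\qquad V(w)=\prod_{i\in I}|\langle w,\xi_i\rangle|^{\alpha_i}.$$
The constants and depth thresholds below depend only on $R$, the Gram matrix of the rim points, and
$$\kappa_0=\min_{i\notin I}\log(\langle c,x_i\rangle/g)>0.$$

**Proposition B.3** (Factorization). *Suppose $\bar\gamma\ge g^Ne^{-L^2}$. On the cone over $\mathcal X$,*
$$f(x)=S\langle c_L,x\rangle^Np(x),$$
*where $c_L=c+O(\sqrt\epsilon)$ is a unit vector, $p$ is $0$-homogeneous, and the following hold.*

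1. *$\bar\gamma\le Sg^N\prod_{i\in I}|p(\xi_i)|^{\alpha_i}$.*
2. *For some matrix $F$ with $\|F\|_F\le1$, we have $|p(\xi)-p(\xi')|\le\|F(\xi-\xi')\|+O(N^{-1/3})$ on $\mathcal X$.*
3. *For smooth blocks, $p$ is within $O(N^{-1/3})$ of an affine function in $C^1(\mathcal X)$.*
4. *At a KKT point with smooth blocks, $U^\top U=cc^\top+o(1)$. Moreover, $N(\mathrm{Id}-c_Lc_L^\top)U^\top U=H+o(1)$ for a positive semidefinite $H=H_L$.*

*Proof.* Let $\Sigma=\sum_{i\in I}\alpha_ix_ix_i^\top$, so $\Sigma c=g^2c$. Its nonzero eigenvalues are those of the positive matrix $(\langle x_i,x_j\rangle\alpha_j)_{i,j\in I}$, whose rows sum to $g^2$. By Perron–Frobenius, $g^2$ is the top eigenvalue of $\Sigma$, with a spectral gap $\Delta>0$.

Since $|f(x)|\le\|Ux\|^N$,
$$g^2(1-\epsilon)\le\sum_{i\in I}\alpha_i\|Ux_i\|^2\le g^2-\Delta\|UP\|_F^2.$$
Thus $\|UP\|_F=O(\sqrt\epsilon)$, and some rim point has $\|Ux_i\|\le g$. For that point put $z_0=Ux_i/\|Ux_i\|$. From $|f(x_i)|\le g^N\|B_1(z_0)\|^K$ we get $\|B_1(z_0)\|\ge1-\epsilon$. So $B_1$ has a dominant neuron, and its vector $u$ satisfies $\|U-uc^\top\|_F=O(\sqrt\epsilon)$.

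Put
$$\tilde c=U^\top u,\qquad c_L=\tilde c/\|\tilde c\|,\qquad E=\sqrt N(\mathrm{Id}-uu^\top)U.$$
Then $\|E\|_F=O(L)$ and $\|\tilde c\|^2=1-\|E\|_F^2/N$. With $G$ as in Lemma B.2,
$$f(x)=\langle\tilde c,x\rangle^NG(\zeta(x)),\qquad\zeta(x)=\frac{Ex}{\sqrt N\langle\tilde c,x\rangle}\in\mathcal D.$$
Both labels occur, so $G$ has a zero in $\mathcal D$. Define $p=\|\tilde c\|^N(G\circ\zeta)/S$ and $F=\sqrt e\,\|\tilde c\|^NE$. With $t=\|E\|_F^2$, we have $\|F\|_F^2\le te^{1-t}\le1$.

The map $\xi\mapsto\xi/\langle\tilde c,\xi\rangle$ is within $O(\sqrt\epsilon)$ of the identity in $C^1(\mathcal X)$. Hence Lemma B.2 gives items 2 and 3.

Item 1 follows from $\bar\gamma\le\prod_{i\in I}|f(x_i)|^{\alpha_i}$ and the AM–GM bound $\prod_{i\in I}\langle c_L,x_i\rangle^{\alpha_i}\le\langle c_L,gc\rangle\le g$.

For item 4, equation (4) gives $UU^\top=\frac12(\hat\omega\hat\omega^\top+\hat\omega'\hat\omega'^\top)+O(\epsilon)$, and $u$ is an eigenvector of the main term. Therefore
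$$E\tilde c=\sqrt N(\mathrm{Id}-uu^\top)UU^\top u=O(\sqrt N\epsilon).$$
So $H=E^\top E$ satisfies $Hc_L\to0$. Now use $NU^\top U=N\tilde c\tilde c^\top+H$. ∎

**Proposition B.4** (Construction). *Fix $\eta>0$. There is $C_0$ such that the following holds for large $L$, with constants also depending on $\eta$. Suppose $\|Pw\|=1$, and $y_i\langle w,\xi_i\rangle$ is at least $\eta$ for $i\in I$ and at least $C_0N^{-1/3}$ for $i\notin I$. Then*
$$\bar\gamma_L^*\ge Sg^N\big(V(w)-O(N^{-1/3})\big).$$
*In particular, taking $w\propto w_*+tw^\circ$ and then $t\downarrow0$ gives $\bar\gamma_L^*\ge Sg^N(V(w_*)-o(1))$.*

*Proof.* **Step 1: equalizing the rim.** By linear independence, choose $b$ in the span of the rim points with
$$\langle b,\xi_i\rangle=\log\big(V(w)/|\langle w,\xi_i\rangle|\big)\quad\text{for }i\in I.$$
Averaging with weights $\alpha_i$ gives $b\perp c$. Let $c_L$ be the unit vector along $c+b/N$. Then $(\langle c_L,x_i\rangle/g)^N$ equals $V(w)/|\langle w,\xi_i\rangle|+O(1/N)$ on $I$, and exceeds $e^{\kappa_0N/2}$ off $I$.

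It therefore suffices to build a network, with factors of norm at most one, such that
$$f(\xi)=S\langle c_L,\xi\rangle^N\big(\langle w,\xi\rangle+O(N^{-1/3})\big)\quad\text{on }\mathcal X.\tag{8}$$

**Step 2: polynomial blocks.** Let $(B,z^*,\dot z^*)$ attain $d_K$. By (6), $B$ has a dominant neuron at $z^*$. Write $z^*=\langle u,z^*\rangle(u+\zeta^*)$ with $\zeta^*\in\mathcal D$.

Subtract a multiple of $z^*$ from $\dot z^*$ to make it orthogonal to $u$. The result has norm $1+O(\epsilon)$; normalize it to obtain $\dot z$. Then $J_K(u+\zeta^*,\dot z)\ge(1-O(\epsilon))d_K$. By (7),
$$J_K(u+\zeta,\dot z)=\big(1+O(N^{-1/3})\big)d_K\quad\text{throughout }\mathcal D.$$

Put $\zeta_0=-N^{-1/2}\langle w,c\rangle\dot z$. It lies in $\mathcal D$, because separation forces $|\langle w,c\rangle|\le R$. Orient an extremal stack $\Psi$ of depth $L-1$ so that it vanishes at $B(u+\zeta_0)$, with gradient along $\dot s_\perp$. Lemma B.2 gives, within the disc,
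$$G(\zeta_0+t\dot z)=\big(1+O(N^{-1/3})\big)D_L\,t.$$
The choice
$$U=\sqrt{1-1/N}\;uc_L^\top+N^{-1/2}\dot z(Pw)^\top$$
has unit Frobenius norm and yields (8).

**Step 3: squared blocks.** Flip row signs so that all preactivations at $u+\zeta_0$ are nonnegative, and restore $\sigma$. This preserves the dominant neuron, $G(\zeta_0)$ and $\nabla G(\zeta_0)$. Lemma B.2 again gives (8).

**Step 4: gated blocks.** We arrange that all gates in the bilinear construction are open on the disc. Consider a maximizer for any $d_Q$, $Q\ge2$, and rescale its rows so that $\|\omega_j\|=\|\omega_j'\|=\sqrt{\rho_j}$. For $\rho_j>0$, set
$$\chi_j=\max\big(|\langle\omega_j,z\rangle|,|\langle\omega_j',z\rangle|\big)/\sqrt{\rho_j}.$$
Then $|s_j|\le\chi_j\rho_j$ and $|\dot s_j|\le2\chi_j\rho_j$.

Multiply neuron $j$ by $1-t$, and then all neurons by $(1-t\rho_j)^{-1}$. This preserves admissibility. By (6), $\|s\|\ge1/12$ and $\|s\wedge\dot s\|\ge1/(3Q)$. So the derivative of $\log J_Q$ at $t=0$ is at least $Q\rho_j-24Q\chi_j\rho_j$. Maximality forces $\chi_j\ge1/24$. After swapping or jointly negating the two rows, every nonzero gate satisfies $\langle\omega_j,z\rangle\ge\|\omega_j\|/24$. The last block $z_1z_2$ has this property too.

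It remains to check that each normalized block input stays close to its reference vector $z$ as $\zeta$ ranges over $\mathcal D$. Let $t_l$ be the largest distance at block $l$. We have $t_1=O(r)$, and $t_2=O(\epsilon r)$ by (7). For $2\le l<L$, the block is $2$-Lipschitz on the unit ball, so
$$t_{l+1}\le\frac{2t_l}{\bar\tau_{2^{L-l}}-2t_l}.$$
Since $\prod_{k\ge1}\bar\tau_{2^k}>0$ and $N\epsilon r=o(1/L)$, induction gives $t_l=O(N\epsilon r)$ for all $l$. Every nonzero gate is therefore open, and restoring $\sigma$ changes nothing. ∎

## C Proofs for Section 3

*Proof of Theorem 3.1.* Choose $R$ so that the cone over $\mathcal X$ also contains the test point $x$. Proposition B.4 gives $\bar\gamma\ge C^{-1}N^{-1/4}Sg^N$. Since $D_L\ge2^{-L^2}$, Proposition B.3 applies.

By item 1, $\max_{\mathcal X}|p|\ge C^{-1}N^{-1/4}$, which dominates the error in item 3. Hence every subsequence has a further subsequence on which $p/\max_{\mathcal X}|p|$ converges in $C^1(\mathcal X)$ to $\langle w,\cdot\rangle$. Here $w\ne0$ and $y_i\langle w,x_i\rangle\ge0$ for all $i$.

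Both labels occur, so $Pw\ne0$. Rescale by a constant so that $\|Pw\|=1$, and call the rescaled functions $\bar p$. Near each $x_i$, they converge in $C^1$ to $\langle w,x\rangle/\langle c,x\rangle$.

**Step 1: convergence of the multipliers.** Equation (3) reads
$$\sum_iq_i\left(\frac{Nc_L}{\langle c_L,x_i\rangle}+\frac{\nabla\bar p(x_i)}{\bar p(x_i)}\right)x_i^\top=NU^\top U.\tag{9}$$
Put $\nu_i=q_i/(|\bar p(x_i)|\langle c,x_i\rangle)$ and $\Lambda=\sum_i\nu_i$, which is bounded away from zero. Multiply (9) on the left by $\mathrm{Id}-c_Lc_L^\top$ and use item 4:
$$\sum_i\nu_iy_i\big(Pw+o(1)\big)x_i^\top=H+o(1).$$

Pass to a subsequence on which every $\nu_i/\Lambda$ converges, and let $b=\lim\sum_i(\nu_i/\Lambda)y_ix_i$. Then $\langle b,w^\circ\rangle>0$, so $b\ne0$. The matrix $(Pw)b^\top$ is symmetric and positive semidefinite, so $b=tPw$ for some $t>0$. Moreover,
$$\frac1\Lambda=\sum_i\frac{q_i}\Lambda\to\langle b,w\rangle=t.$$
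Thus $\nu_i\to\mu_i<\infty$, with
$$Pw=\sum_i\mu_iy_ix_i,\qquad q_i\to\mu_iy_i\langle w,x_i\rangle.$$

**Step 2: identifying the limit.** Suppose $i\notin I$ and $\mu_i>0$. Then $|f(x_i)|=\bar\gamma$ for large $L$, and item 1 gives
$$|\bar p(x_i)|\le C\big(g/\langle c_L,x_i\rangle\big)^N\le e^{-\kappa_0N/2}.\tag{10}$$
Hence $\mu_i\langle w,x_i\rangle=0$ and $q_i\to0$ for every $i\notin I$.

Dividing (9) by $N$ and taking limits gives $\sum_{i\in I}(\lim q_i)x_i=gc$. By linear independence, $q_i\to\alpha_i$ on $I$. So $(w,\mu)$ satisfies (1), and $w=w_*$. This proves the first claim.

**Step 3: the input margin.** If the dataset is binding, (10) holds for some interior point $x_i$. The limit of $\bar p$ has gradient $w_*/\langle c,x_i\rangle\ne0$ there. By $C^1$ convergence, a move of length $Ce^{-\kappa_0N/2}$ along $-y_iw_*$ reverses the sign of $f$. The original subsequence was arbitrary, so the upper bound holds with $\kappa=\kappa_0/3$.

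The lower bound follows from $\bar\gamma\ge g^Ne^{-L^2}$ and the gradient bound in (5). ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* Propositions B.3 and B.4 give
$$\prod_{i\in I}|p(\xi_i)|^{\alpha_i}\ge V(w_*)-o(1).$$
Take $\mu$ from (1), and put $\nu_i=\mu_i\langle c,x_i\rangle$. Then $Pw_*=\sum_i\nu_iy_i\xi_i$. Taking the inner product with $c$ shows that the two classes have the same total weight $Z>0$.

For each pair $\pi=(i,j)$ with $y_i=1$ and $y_j=-1$, set $t_\pi=\nu_i\nu_j/Z$ and $b_\pi=\xi_i-\xi_j$. Then $Pw_*=\sum_\pi t_\pi b_\pi$.

Choose unit vectors $u_\pi$ with $\|Fb_\pi\|=\langle u_\pi,Fb_\pi\rangle$. Since $\|F\|_F\le1$ and $\langle b_\pi,b_{\pi'}\rangle>0$,
$$\sum_\pi t_\pi\|Fb_\pi\|\le\Big\|\sum_\pi t_\pi u_\pi b_\pi^\top\Big\|_F\le\Big\|\sum_\pi t_\pi b_\pi\Big\|=1.$$
On $I$ we have $\nu_i=\alpha_i/|\langle w_*,\xi_i\rangle|$. AM–GM and item 2 of Proposition B.3 now give
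$$\begin{aligned}1-o(1)&\le\sum_{i\in I}\nu_i|p(\xi_i)|\le\sum_i\nu_i|p(\xi_i)|\\&=\sum_{\pi=(i,j)}t_\pi\big(p(\xi_i)-p(\xi_j)\big)\le\sum_\pi t_\pi\|Fb_\pi\|+o(1)\le1+o(1).\end{aligned}$$

Every inequality is therefore asymptotically tight. Tightness of the first two gives $p(\xi_i)\to\langle w_*,\xi_i\rangle$ whenever $\mu_i>0$. Tightness of the third gives $p(\xi_i)-p(\xi_j)=\|Fb_\pi\|+o(1)$ whenever $t_\pi>0$. For such a pair, applying item 2 from both endpoints shows that $p\to\langle w_*,\cdot\rangle$ on the whole segment $[\xi_i,\xi_j]$.

Since the dataset is binding, one such pair has an interior endpoint, at which $\langle w_*,\cdot\rangle$ vanishes. Also,
$$\langle w_*,b_\pi\rangle=\sum_{\pi'}t_{\pi'}\langle b_{\pi'},b_\pi\rangle>0.$$
So every other point of the segment eventually receives the label opposite to that endpoint's. By homogeneity in the input, $\delta(\theta_L)\to0$. ∎

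*Proof of Theorem 4.2.* Rescale the inputs so that $\max_i\|x_i\|=1$. Suppose, for a contradiction, that $\delta N^{1/6}\to\infty$ along a sequence of KKT points, where $\delta=\delta(\theta)\le1$.

Put $W_0=U$, $a_{L+1}=v$, $A_l=W_l\cdots W_0$ and $\ell_j=A_{j-1}^\top a_j$. Let $N_j=2^{L-j}$ for $0\le j\le L$, and $N_{L+1}=1$. Then $\sum_{j>l}N_j=N_l$, and
$$f(x)=\langle\ell_{L+1},x\rangle\prod_{j=1}^L\sigma(\langle\ell_j,x\rangle)^{N_j}.$$
Feasibility makes every gate positive on the data, so (2) applies. Since $f$ vanishes on each hyperplane $\ell_j^\perp$, the unit vectors $\hat\ell_j=\ell_j/\|\ell_j\|$ satisfy $|\langle\hat\ell_j,x_i\rangle|\ge\delta$.

**Step 1: a trace identity.** Let $m_j=\sum_iq_ix_i/\langle\ell_j,x_i\rangle$. Equation (2) for $W_l$, multiplied on the right by $W_l^\top$, gives
$$W_lW_l^\top=\sum_{j>l}\frac{N_j}{N_l}(W_{j-1}\cdots W_{l+1})^\top a_j\,(A_lm_j)^\top.$$
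Therefore
$$\operatorname{tr}\big[(W_lW_l^\top)^2\big]=\sum_{j,k>l}\frac{N_jN_k}{N_l^2}\langle\ell_j,m_k\rangle\langle\ell_k,m_j\rangle.\tag{11}$$
For $j,k\le L$, the product of inner products has the form $(\sum_iq_it_i)(\sum_iq_i/t_i)$ with all $t_i>0$. It is at least $1$, by Cauchy–Schwarz. The remaining pairs have total weight at most $2/N_l$, and each product is at least $-\delta^{-2}$. Thus the trace is at least $1-\varepsilon_l$, where $\varepsilon_l=4/(N_l\delta^2)$.

**Step 2: the gates align.** The invariance argument behind (4) gives
$$W_{l-1}W_{l-1}^\top=\tfrac12\big(a_la_l^\top+W_l^\top W_l\big),\qquad1\le l\le L.$$
Squaring and taking traces yields $\|W_la_l\|^2\ge1-2\varepsilon_{l-1}=1-\varepsilon_l$. Hence $\|W_l(\mathrm{Id}-a_la_l^\top)\|_F^2\le\varepsilon_l$. For $l<L$, the same identity gives
$$\|W_l^\top a_{l+1}\|^2=\tfrac12\big(1+\|W_{l+1}a_{l+1}\|^2\big)\ge\max\big(\tfrac12,\,1-\varepsilon_l\big).$$

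So, for $1\le l<L$, the vector $W_l^\top a_{l+1}$ is within $2\sqrt{\varepsilon_l}$ of $\pm a_l$. Consequently $\ell_{l+1}$ is within $2\sqrt{\varepsilon_l}$ of $\pm\ell_l$. Since $\|\ell_1\|^2\ge1/2$, summing a geometric series gives
$$\min_\pm\|\hat\ell_j\pm\hat\ell_1\|\le\frac C{\delta\sqrt{N_j}}.$$
This also holds trivially for $j=L+1$. The average of these errors, with weights $N_j/N$, is $O(N^{-1/2}\delta^{-1})$. The product formula for $f$ and equation (3) therefore give
$$\frac1N\log|f(x_i)|=\text{const}+\log\langle\hat\ell_1,x_i\rangle+O(N^{-1/2}\delta^{-2}),\tag{12}$$
$$U^\top U=\hat\ell_1\hat m^\top+O(N^{-1/2}\delta^{-3}),\qquad\hat m=\sum_i\frac{q_ix_i}{\langle\hat\ell_1,x_i\rangle},$$
where the constant is independent of $i$. Both errors tend to zero. Since $\|U^\top U\|\le1$ and $\langle\hat m,\hat\ell_1\rangle=1$, it follows that $\hat m-\hat\ell_1\to0$.

**Step 3: all support vectors are rim points.** Pass to a subsequence on which $T=\{i:q_i>0\}$ is constant and $\hat\ell_1\to c'$. Then $c'$ is a unit vector in the cone spanned by $\{x_i\}_{i\in T}$.

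By (12), every $i\in T$ minimizes $\langle c',x_i\rangle$ over the dataset. Call the minimum $g'$. Writing $c'=\sum_{i\in T}t_ix_i$ with $t_i\ge0$ gives $1=g'\sum_it_i$. So $g'c'$ belongs to the convex hull and is its minimum-norm point. Hence $c'=c$ and $T\subseteq I$.

All points of $T$ now have the same label, so $\langle\ell_{L+1},x_i\rangle$ has constant sign on $T$. Cauchy–Schwarz then applies to every pair in (11), giving $\operatorname{tr}[(UU^\top)^2]\ge1$. Since $\|U\|_F=1$, the matrix $U$ has rank one. Thus $\ell_{L+1}$ is a multiple of $\ell_1$, which is positive on all the data. This contradicts the presence of both labels. ∎

## E Proofs for Section 5

*Proof of Theorem 5.1.* Let
$$\xi_\pm=e_1\pm\tfrac12e_2,\qquad\xi_0=e_1+\tfrac14e_2,\qquad\xi_j=\xi_0+\tfrac14e_j\quad(3\le j\le d).$$
Give $\xi_\pm/\|\xi_\pm\|$ the label $\pm1$ and probability $\eta/4$ each. Spread the remaining mass uniformly over the points $\xi_j/\|\xi_j\|$, $3\le j\le d$, with label $-1$. The vector $e_2-\frac38e_1$ separates this distribution with margin $2/\sqrt{365}>1/10$.

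With probability at least $1-3e^{-n\eta/4}\ge1-\eta$, the sample contains the first two points and a nonempty set $T$ of the indices $j\geq 3$. Discard duplicates and put $k=|T|\le n$.

Assumption 1 holds with $c=e_1$, rim points $\xi_\pm/\|\xi_\pm\|$, weights $\alpha_\pm=1/2$, and $\kappa_0=\frac12\log\frac{10}9$. We may take $R=2$, so all constants from Appendix B are absolute. Consider
$$w=\sqrt{1-\frac1{64k}}\;e_2-\frac1{8k}\sum_{j\in T}e_j-\Big(\frac14-\frac1{64k}\Big)e_1.$$
Direct calculation gives $\|Pw\|=1$ and
$$\pm\langle w,\xi_\pm\rangle\ge\frac15,\qquad\langle w,\xi_j\rangle\le-\frac1{64k}\ \ (j\in T),\qquad V(w)^2\ge\frac3{16}+\frac1{300k}.$$
The depth condition makes $N^{1/3}/n$ larger than any prescribed absolute constant. By Propositions B.3 and B.4, every solution of (P) satisfies
$$p(\xi_+)\,|p(\xi_-)|\ge\frac3{16}+\frac1{300k}-O(N^{-1/3}).$$

Suppose $p(\xi_0)\le0$. Item 2 of Proposition B.3 then gives
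$$p(\xi_+)\le\tfrac14+O(N^{-1/3}),\qquad p(\xi_+)+|p(\xi_-)|\le1+O(N^{-1/3}).$$
The product is then at most $\frac3{16}+O(N^{-1/3})$, a contradiction. Hence $f(\xi_0)>0$.

For $j\ge3$ with $j\notin T$, the column $Ue_j$ affects no training output, so it vanishes at a solution of (P). Thus $f(\xi_j)=f(\xi_0)>0$, and this point is misclassified. Such points have total probability at least
$$(1-\eta/2)\big(1-n/(d-2)\big)\ge1-\eta.\qquad∎$$

## F Proofs for Section 6

*Proof of Corollary 6.1.* Along the ray through a solution of (P), $\tilde\gamma$ tends to $\gamma_L^*$. So the set is nonempty, and it is open by continuity.

Theorem 2.1 gives the limit direction $\theta_*$, with $\gamma(\theta_*)=\lim_t\tilde\gamma(\theta_t)\ge\lambda\gamma_L^*$. The convergence $r^{-M}f(r\theta;x)\to f_H(\theta;x)$ is locally uniform in $\theta$, which gives the limit of the outputs.

For the KKT claim we use the standard argument from Nacson et al. (2019). We first note that
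$$r^{1-M}\nabla f(r\theta;x_i)\to\nabla f_H(\theta_*;x_i)\quad\text{as }r\to\infty,\ \theta\to\theta_*.$$
For smooth blocks, this holds because the rescaled blocks converge locally in $C^1$. For single-gate blocks, it holds because every gate is strictly positive on the training inputs at $\theta_*$.

Let
$$\Lambda_i(t)=\frac1n\int_s^te^{-y_if(\theta_\tau;x_i)}\|\theta_\tau\|^{M-1}\,d\tau,\qquad \Lambda=\sum_i\Lambda_i.$$
Integrating the flow gives
$$\theta_t=\sum_i\Lambda_i(t)\,y_i\nabla f_H(\theta_*;x_i)+o(\Lambda)+O(1).$$
Hence $\Lambda\to\infty$. Taking the inner product with $\theta_*$ and using Euler's identity shows that $\Lambda=\Theta(\|\theta_t\|)$. If $i$ does not minimize $y_if_H(\theta_*;x_i)$, then $\Lambda_i=o(\Lambda)$. Dividing by $\|\theta_t\|$ and passing to a subsequence gives the KKT conditions for $\theta_*/\gamma(\theta_*)^{1/M}$. ∎
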